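# Partially-shared pessimistic bilevel programming with totally unimodular followers: the growth rate of the exact penalty parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Zhu and Yuan showed that a pessimistic linear bilevel problem whose followers share some variables has an exact duality gap penalty. We study how large the penalty parameter has to be. We assume that each follower has a totally unimodular constraint matrix and integer costs, that the constraint region is a polytope, that the followers always have a common optimal reaction, and that the leader's costs are normalized. For two followers sharing $l$ variables, the parameter $(27/8)^{l/2}$ always suffices, and $(27/8)^{l/2-o(l)}$ is sometimes necessary. For $M$ followers, $(2M)^{l/2}$ suffices, and the base $\sqrt{2M}$ is asymptotically optimal as $M\to\infty$. The upper bounds follow from two estimates for the number of bases of a regular matroid. The lower bounds convert large determinants into ill-conditioned instances without loss in the exponential rate.

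**Keywords:** bilevel programming; shared variables; exact penalty; total unimodularity; regular matroids

## 1 Introduction

Bilevel programming models a leader who must anticipate the optimal reactions of other decision makers [1]. In its pessimistic formulation, the leader prepares for the worst of these reactions. For linear problems, a standard approach moves the follower's duality gap into the objective with a weight $\rho$; see [2] for the optimistic case and [3, 4] for the pessimistic one.

Zheng, Zhu and Yuan [5] extended this approach to partially-shared pessimistic bilevel multi-follower (PBLMF) programming, in which a vector $z\in\mathbb R^l$ belongs to every follower's problem. For two followers they proved that all sufficiently large $\rho$ are exact [5, Theorem 3.2], but gave no estimate of the threshold.

Constants of polynomial encoding length are known to suffice in related reformulations [6, 7]. The closest estimate is that of Sugishita and Carvalho [8, Lemma 6]. They bound the weights in lexicographic linear programming by a multiple of the largest subdeterminant, uniformly in the right-hand side. For one totally unimodular (TU) follower, an argument of this kind gives a constant threshold. Sharing changes the picture.

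**Example 1.1** Two teams share $z\in[0,1]^l$, where $l=2k+1$. For $j=1,\dots,k$, the first requires $z_{2j}=z_{2j-1}$ and the second requires $z_{2j+1}=z_{2j-1}+z_{2j}$. Each team's matrix is TU. The first team minimizes $z_1$, the second is indifferent, and the leader pays $z_l$. The only common optimal reaction is $z=0$, but a gap of $2^{-k}$ permits $z_l=1$. Exactness therefore requires $\rho\ge2^{(l-1)/2}$.

The subdeterminant estimate and a Laplace expansion give the upper bound $2^l$ for two TU followers. These arguments leave the base between $\sqrt2$ and $2$. Put
$$\beta=\sqrt{27/8}=1.8371\ldots$$
Under Assumptions (A) and (U) of Section 2, we obtain two results on the threshold, and a third result supplies their upper bounds.

1. For two followers, the worst-case threshold is at most $\beta^l$ and equals $\beta^{l-o(l)}$.
2. For $M$ followers it is at most $(2M)^{l/2}$, and the base is optimal up to a factor tending to $1$ as $M\to\infty$.
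3. A regular matroid with $l\ge3$ elements and rank $r\ge1$ has at most $\min\{\beta^{l-1},\frac12(2l/r)^r\}$ bases.

The constant $27/8$ is McKay's growth rate for spanning trees of 4-regular graphs [9, 10]. We treat arbitrary degrees through a determinant inequality of Csikvári and Szegedy [11], who used it to reprove McKay's bound. Stoimenow [12] obtained the base $1.8392\ldots$ for planar graphs by a three-term recursion, which our treatment of triangles refines. The second bound in item 3 extends Grimmett's bound for graphs [13], with a weaker prefactor. We know of no earlier proof of either estimate for regular matroids.

Our lower bounds produce systems of large circuit imbalance in the sense of [14]. They are in the spirit of the ill-conditioned matrices of Alon and Vũ [15]. Those matrices match the determinant bound only up to an exponential factor, which we cannot afford to lose.

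Section 2 defines the threshold and relates it to linear algebra. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to the algorithm of [5], and Section 6 concludes.

## 2 Concept and penalty threshold of partially-shared linear PBLMF

Given the leader's decision $x\in X$, follower $i\in\{1,\dots,M\}$ solves
$$V_i(x)=\min_{y_i,z\ge0}\{u_i^\top y_i+v_i^\top z:\ A_ix+B_iy_i+C_iz\le b_i\},\qquad z\in\mathbb R^l .$$
Write $\omega=(y_1,\dots,y_M,z)$. The leader's cost is $c^\top x+d^\top\omega$.

**Definition 2.1**

(a) $Y(x)$ is the set of $\omega$ that are feasible for all followers. The constraint region is $S=\{(x,\omega):x\in X,\ \omega\in Y(x)\}$, and $S(X)$ is its projection onto $x$.

(b) The total gap is $\pi(x,\omega)=\sum_i\big(u_i^\top y_i+v_i^\top z-V_i(x)\big)$. The set of common optimal reactions is $\Psi(x)=\{\omega\in Y(x):\pi(x,\omega)=0\}$.

(c) The pessimistic and penalized values are
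$$f(x)=\max_{\omega\in\Psi(x)}d^\top\omega,\qquad f_\rho(x)=\max_{\omega\in Y(x)}\big[d^\top\omega-\rho\,\pi(x,\omega)\big].$$

The PBLMF problem minimizes $c^\top x+f(x)$ over $S(X)$, and the penalized problem minimizes $c^\top x+f_\rho(x)$. This $f_\rho$ is the function of [5], with the followers' dual variables optimized out. We make two assumptions.

**Assumption (A)** $S$ is a non-empty polytope, and $\Psi(x)\neq\emptyset$ for all $x\in S(X)$.

**Assumption (U)** Each matrix $[B_i\ C_i]$ is TU, the vectors $u_i,v_i$ are integral, and $\|d\|_1\le1$.

The second half of (A) is used tacitly in the proof of [5, Theorem 3.2]. The condition on $d$ is a normalization. Assumption (U) does not restrict $A_i$, $b_i$, $c$, or the number of private variables.

**Definition 2.2** The *threshold* of an instance is $\rho^*=\inf\{\rho>0:f_\rho=f\text{ on }S(X)\}$. Let $R(M,l)$ be its supremum over instances with $M$ followers and $l$ shared variables that satisfy (A) and (U).

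For a matrix $G$, let $\Delta(G)$ be the largest absolute value of a minor, counting the empty minor as $1$. Write $Y(x)=\{\omega:G\omega\le h\}$, where $G$ lists every follower's rows, including that follower's sign constraints. The next lemma is the usual subdeterminant argument; compare [8].

**Lemma 2.1** *Under (A) and (U), every $(x,\omega)\in S$ satisfies $d^\top\omega\le f(x)+\Delta(G)\pi(x,\omega)$. Hence $\rho^*\le\Delta(G)$.*

*Proof* By (U), each follower has an integral optimal dual solution [16, Chapter 19]. Thus $\pi(x,\omega)=w^\top(h-G\omega)$ for an integral $w\ge0$. Let $J$ be the support of $w$. Then $\Psi(x)$ is the face of $Y(x)$ on which the rows in $J$ are tight.

By duality there is a vector $\nu$ with $G^\top\nu=d$, $h^\top\nu=f(x)$ and $\nu_j\ge0$ for $j\notin J$. We may take it supported on linearly independent rows, so that Cramer's rule gives $\|\nu\|_\infty\le\Delta(G)$. Therefore
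$$d^\top\omega=f(x)-\nu^\top(h-G\omega)\le f(x)+\Delta(G)\sum_{j\in J}(h-G\omega)_j\le f(x)+\Delta(G)\pi(x,\omega).$$
Since $f_\rho\ge f$, the last assertion follows. ∎

An *$(M,l)$-system* consists of equations $B_iy_i+C_iz=0$, $i=1,\dots,M$, with $z\in\mathbb R^l$ and each $[B_i\ C_i]$ TU. The *ratio* of a line spanned by $g$ is the largest value of $|g_b/g_a|$ with $g_a\ne0$.

**Lemma 2.2** *Suppose that the solutions of an $(M,l)$-system form a line of ratio $\Gamma>1$. Then there is an instance with $M$ followers, $l$ shared variables and $X=[0,1]$ that satisfies (A) and (U) and has the following properties.*

(a) *Its threshold is $\Gamma$. For $\rho<\Gamma$ and every $x$, the maximizer defining $f_\rho(x)$ has positive gap.*

(b) *The leader's unique optimal decision is $x=1$. For $\rho<\Gamma/2$, the unique solution of the penalized problem is $x=0$.*

*Proof* After negating a variable if necessary, the line is spanned by $g$ with $g_a=1$ and $g_b=\Gamma=\|g\|_\infty$. Give each follower its equations and the bounds $-2\le\omega_j\le2$ on its variables. One follower whose variables include $\omega_a$ also requires $\omega_a\ge0$ and minimizes $\omega_a$. The other followers have zero costs. One follower whose variables include $\omega_b$ requires $\omega_b\le1+x$. The leader's cost is $-x/2+\omega_b$.

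These additions preserve total unimodularity. Shifting the followers' variables by $2$ makes them nonnegative and changes the objectives only by constants. In the unshifted variables,
$$Y(x)=\{tg:0\le t\le(1+x)/\Gamma\},\qquad \pi(x,tg)=t.$$
Hence $f=0$ and $f_\rho(x)=(1+x)\max\{0,1-\rho/\Gamma\}$. Both claims follow. ∎

## 3 Upper bounds on the penalty threshold

We use the matroid terminology of [17]. Graphs may have loops and parallel edges. Let $\tau(G)$ count the spanning trees of a graph and $\tau(N)$ the bases of a matroid. For weights $w$, put $\tau(N;w)=\sum_B\prod_{e\in B}w_e$, summed over bases.

Call a matrix *unimodular* if it has full row rank and all its maximal minors are $0$ or $\pm1$. If such a matrix $Z$ represents $N$, then $N$ is regular, and the Cauchy–Binet formula gives $\tau(N;w)=\det(Z\operatorname{diag}(w)Z^\top)$.

For a 2-sum $N=N_1\oplus_2N_2$ with basepoint $p$, we have, with or without weights,
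$$\tau(N)=\tau(N_1\backslash p)\,\tau(N_2/p)+\tau(N_1/p)\,\tau(N_2\backslash p).\tag{1}$$
A 3-sum $N_1\oplus_3N_2$ is taken along a common triangle that contains no cocircuit of either matroid. We need two known refinements of Seymour's decomposition theorem [18]. Both are also stated in [21, Section 3].

**Lemma 3.1** *Let $N$ be a 3-connected regular matroid that is not graphic, cographic or isomorphic to $R_{10}$. Each of the following holds for some 3-connected regular matroids $N_1,N_2$ with $|E(N_2)|\ge9$.*

(a) [19, Lemma 11.3.18] *$N=N_1\oplus_3N_2$, and $N_2$ is graphic or cographic.*

(b) [20, Proposition 5.7] *$N_1\oplus_3N_2$ is $N$ or its dual, and $N_2$ is graphic.*

We first treat graphs. Set
$$\theta=\exp(3/8)/\beta<0.793,\qquad \mu=\beta^{-1}+\beta^{-2}<0.841 .$$

**Lemma 3.2** *Let a graph $G$ have $m$ edges, and let a vertex $o$ meet $\delta$ non-loop edges. Then $\tau(G)\le\theta^\delta\beta^m$. If some other vertex meets exactly two edges, neither of which is a loop or meets $o$, then $\tau(G)\le\mu\theta^\delta\beta^m$.*

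*Proof* We may assume that $G$ is connected and loopless. Let $L$ be its Laplacian with the row and column of $o$ deleted.

By [11, Theorem 1.1], for every simple graph with $m'$ edges and every $t\in[0,1)$, there is a positive definite matrix with unit diagonal, entry $t$ on each edge, and determinant at least $(1-t^2)^{m'}$. Let $\Sigma$ be this matrix for $t=1/3$ and the simple graph underlying $G-o$.

Put $(s_v^2,h_v)=(3/8,1/4)$ if $\deg v\le4$, and $(s_v^2,h_v)=(1/3,0.223)$ otherwise, with $s_v>0$. Let $D=\operatorname{diag}(s_v)$. Applying $\ln t\le t-1$ to the positive eigenvalues of $LD\Sigma D$ gives
$$\ln\tau(G)\le\sum_{uv\in E(G-o)}\Big(s_u^2+s_v^2-\tfrac23s_us_v+\ln\tfrac98\Big)+\sum_{ov\in E(G)}s_v^2-\sum_{v\ne o}(1+\ln s_v^2).$$
The expression $s_u^2+s_v^2-\frac23s_us_v$ takes the values $1/2$, $0.4726\ldots$ and $4/9$, so it is at most $h_u+h_v$.

Let $\kappa=\frac14\ln\frac83=0.2452\ldots$ Then $\ln\beta=\ln\frac98+2\kappa$, $\ln(\beta\theta)=\frac38$, and $s_v^2-\frac38\le h_v-\kappa$. Consequently
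$$\ln\frac{\tau(G)}{\theta^\delta\beta^m}\le\sum_{v\ne o}\big[(h_v-\kappa)\deg v-1-\ln s_v^2\big].$$
If $\deg v\le4$, the summand is at most $4(\frac14-\kappa)-1+4\kappa=0$. Otherwise it is at most $5(0.223-\kappa)-1+\ln3<0$.

For the second claim, let $v$ be the given vertex and $e$ one of its edges. Apply the first claim to both terms of $\tau(G)=\tau(G/e)+\tau(G-v)$. ∎

Next we attach a graph to a regular matroid $N_1$ along a triangle $T=\{t_1,t_2,t_3\}$ that contains no cocircuit. Take a unimodular representation of $N_1$, and points $p_1,p_2,p_3$ such that the column $t_i$ is $\pm(p_j-p_k)$ whenever $\{i,j,k\}=\{1,2,3\}$.

Let $H$ be a graph with distinct *terminals* $1,2,3$ in which every component contains a terminal. For each other vertex $v$, called *inner*, add a new coordinate with unit vector $p_v$. Let $N_1[H]$ be represented by the columns of $N_1\backslash T$ and the columns $p_u-p_v$, $uv\in E(H)$. Reading this matrix modulo 2 and using the next lemma shows that $N_1\oplus_3M(G)=N_1[G-T]$, where $M(G)$ is the cycle matroid of a connected graph $G$.

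Let $\tau_i(H)$ count spanning trees after the two terminals other than $i$ are identified, and let $\tau_0(H)$ count them after all three are identified.

**Lemma 3.3** *The matrix of $N_1[H]$ is unimodular. There are $a_1,a_2,a_3\ge0$, independent of $H$, such that*
$$\tau(N_1[H])=\alpha\Big(\tau(H)+\sum_{i=1}^3a_i\tau_i(H)+\sigma\tau_0(H)\Big),\tag{2}$$
*where $\alpha=\tau(N_1/T)$ and $\sigma=a_1a_2+a_1a_3+a_2a_3$. With $a=a_1+a_2+a_3$,*
$$\begin{aligned}\tau(N_1)&=\alpha(3+2a+\sigma),\\ \tau(N_1\backslash t_i)&=\alpha(1+a+a_i+\sigma),\\ \tau(N_1/t_i\backslash t_j)&=\alpha(1+a-a_i).\end{aligned}\tag{3}$$

*Proof* Start with all columns of $N_1$, and add the inner vertices one at a time, together with all differences $p_v-p_u$. A nonzero maximal minor contains a column $p_v-p_u$ of the newest vertex $v$. Subtract it from the other such columns and expand along the new row. Up to sign, this gives a maximal minor from the previous stage. So all maximal minors are $0$ or $\pm1$. The matrix of $N_1[H]$ has full row rank because $N_1\backslash T$ spans $N_1$ and every component of $H$ has a terminal.

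Change coordinates with determinant $\pm1$ so that the vectors $p_v-p_3$, $v\ne3$, together with some columns of $N_1$, become the unit vectors. Let $Z$ be the resulting matrix of $N_1[H]$. The principal submatrix of $ZZ^\top$ on the coordinates not indexed by vertices has determinant $\alpha$. Its Schur complement is the reduced Laplacian of $H$ plus a fixed symmetric matrix on coordinates $1,2$. The latter is the reduced Laplacian of a triangle with some real weights $a_i$ on the edges opposite $i$. The weighted matrix-tree theorem gives (2).

Compare (2) for the single edge $jk$ and for no edges. This shows that exactly $\alpha(a_j+a_k)$ bases of $N_1$ meet $T$ in $\{t_i\}$. For $F\subseteq E(N_1)\setminus T$ of size $r(N_1)-1$, the three determinants of $F+t_i$ lie in $\{0,\pm1\}$ and have a signed sum equal to zero. So none or exactly two of them are nonzero. Hence $\alpha a_i$ counts the sets $F$ for which only $F+t_i$ is singular, and $a_i\ge0$.

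The first two identities in (3) are (2) for a triangle and a path. The third counts the bases meeting $T$ in $\{t_i\}$ or $\{t_i,t_k\}$. ∎

These lemmas give the estimate needed for two followers.

**Theorem 3.1** *A regular matroid with $l\ge3$ elements has at most $\beta^{l-1}$ bases.*

*Proof* Let $N$ be a counterexample with $l$ minimal. Its dual is one too. Since $\binom l{\lfloor l/2\rfloor}\le\beta^{l-1}$ for $3\le l\le9$, we have $l\ge10$.

*Step 1: $N$ is 3-connected.* A loop or coloop could be removed. A parallel pair $e,e'$ would give
$$\tau(N)=\tau(N\backslash e)+\tau(N/e\backslash e')\le\mu\beta^{l-1},$$
and series pairs are excluded by duality. So the sides of any 1- or 2-separation have sizes $l_1,l_2\ge3$. A direct sum has at most $\beta^{l-2}$ bases. For a 2-sum, (1) gives $\tau(N)\le\beta^{l_1-1}\tau(N_2)\le\beta^{l-1}$.

*Step 2: all circuits and cocircuits of $N$ have at least four elements.* By duality it suffices to exclude a triangle $T$. Such a triangle contains no cocircuit, since $N$ is binary and 3-connected. Apply Lemma 3.3 with $N_1=N$, and put
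$$(\xi_0,\xi_1,\xi_2)=\beta^{4-l}\alpha\,\big(1,\ 1+\tfrac23a,\ 1+\tfrac43a+\sigma\big).$$
Minimality, with (3) averaged over $i$, gives $\xi_j\le\beta^j$. Since $\sigma\le a^2/3$,
$$\beta^{4-l}\tau(N)=\xi_0+\xi_1+\xi_2\le\frac{3(\xi_0+\xi_1)^2}{4\xi_0}.$$
If $\xi_0\le0.98$, the sum is below $6.193$. If $\xi_0>0.98$, the fraction is below $6.161$. Since $\beta^3>6.2$, both cases contradict the choice of $N$.

*Step 3: choice of a graphic part.* A connected graph representing $N$ would have minimum degree at least four, and $\theta^4<1/\beta$. By Lemma 3.2, $N$ is therefore neither graphic nor cographic. It is not $R_{10}$, which has $162<\beta^9$ bases.

By Lemma 3.1(b), after dualizing if necessary, $N=N_1[H]$, where $H$ has an inner vertex. The matroid $N_1$ is binary and 3-connected and has more than three elements. Hence it has at least six, and $|E(N_1)\setminus T|\ge3$. By Step 2, in any such representation $H$ is simple and its inner vertices have degree at least four.

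Apply the following moves for as long as possible.

- If an edge of $H$ joins two terminals, transfer it to $N_1$.
- Otherwise, suppose that terminal $i$ has degree one, with neighbour $v$. Let $H_0$ consist of the edge $iv$ and a new triangle on $v,j,k$. Replace $N_1$ by $N_1[H_0]$, $T$ by the new triangle, and $H$ by $H-i$ with terminals $v,j,k$.

Neither move changes the matrix of $N$, and $N_1\backslash T$ still spans $N_1$. An inner vertex remains, because $v$ has at least four neighbours. Each move transfers one edge from $H$ to $N_1\backslash T$, so the process stops.

An isolated terminal would make $E(H)$ one side of a 2-separation. Thus the terminals are finally pairwise non-adjacent and have degrees $\delta_i\ge2$.

*Step 4: the count.* Let $m=|E(H)|\ge4$. Apply Lemma 3.2, taking for $o$ an inner vertex or the identified terminals. This gives
$$\tau(H)\le\theta^4\beta^m\le0.4\,\beta^m,\qquad\tau_0(H)\le\theta^6\beta^m\le\tfrac14\beta^m,\qquad\tau_i(H)\le\theta^{\delta_j+\delta_k}\beta^m.$$
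The last bound gains a factor $\mu$ if $\delta_i=2$.

There are $\kappa_i\ge0$ with sum $1$ and $\tau_i(H)\le\frac14(1+\kappa_i)\beta^m$. Indeed, if exactly two degrees equal $2$, say $\delta_1$ and $\delta_2$, take $(0.2,0.2,0.6)$ and use $\mu\theta^5<0.3$ and $\theta^4<0.4$. Otherwise take $\kappa_i=1/3$ and use $\max\{\mu\theta^4,\theta^5\}<1/3$.

The matroids $N_1/T$ and $N_1\backslash t_i$ have $l-m\ge3$ and $l-m+2<l$ elements. By (2), (3) and minimality,
$$\tau(N)\le\beta^m\Big(0.15\,\tau(N_1/T)+\tfrac14\sum_i\kappa_i\tau(N_1\backslash t_i)\Big)\le\Big(0.15+\frac{27}{32}\Big)\beta^{l-1}<\beta^{l-1}.$$
This is a contradiction. ∎

For many followers we need a bound that depends on the rank. Its proof uses the star-mesh transformation inside a regular matroid, as in [21].

**Theorem 3.2** *A regular matroid with $l$ elements and rank $r\ge1$ has at most $\frac12(2l/r)^r$ bases.*

*Proof* Define
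$$\Lambda(N)=\max_{w\ge0}\ \tau(N;w)\exp\Big(r-\sum_ew_e\Big).$$
We prove $\Lambda(N)\le2^{r-1}$ by induction on $r$. The theorem then follows by taking $w_e=r/l$. For $r=1$, use $t\exp(1-t)\le1$. For $r\ge2$, we may delete loops and merge parallel elements, so assume that $N$ is simple.

The quantity $\Lambda$ is multiplicative over direct sums. For a 2-sum and $w>0$, let $\gamma_i=\tau(N_i\backslash p;w)/\tau(N_i/p;w)$ and $\gamma=\gamma_1+\gamma_2$. Give $p$ the weight $\gamma_2/\gamma$ in $N_1$ and $\gamma_1/\gamma$ in $N_2$. The total weight and total rank of the two parts each exceed those of $N$ by one. Moreover,
$$(\gamma_1+\gamma_2/\gamma)(\gamma_2+\gamma_1/\gamma)=\gamma+\gamma_1\gamma_2(1-1/\gamma)^2\ge\gamma .$$
By (1), $\Lambda(N)\le\Lambda(N_1)\Lambda(N_2)$. Both parts have rank at least two because $N$ is simple, so induction applies.

We may thus assume that $N$ is 3-connected. By Lemma 3.1(a), two cases remain.

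*Case 1: $N$ is graphic, or $N=N_1[H]$ where $H$ has an inner vertex.* Let $v$ be a vertex, or an inner vertex, respectively. Let $w>0$, and let $t$ be the total weight at $v$. Delete $v$, and for each pair $e,e'$ of its edges join their other ends by an edge of weight $w_ew_{e'}/t$.

This gives a weighted regular matroid $(N',w')$ of rank $r-1$. Taking the Schur complement at $v$ shows that $\tau(N;w)=t\,\tau(N';w')$. The total weight drops by at least $t/2$. Since $t\exp(1-t/2)\le2$, we obtain $\Lambda(N)\le2\Lambda(N')$.

*Case 2: $N$ is cographic, is $R_{10}$, or equals $N_1\oplus_3N_2$ with $N_2$ cographic.* There is a non-empty set $F$ such that every basis contains at least $|F|/3$ elements of $F$. To see this, recall that a simple cographic matroid of rank $r'\ge2$ has at most $3r'-3$ elements. In the first two situations take $F=E(N)$. In the third, take $F=E(N_2)\setminus T$. Then $|F|\le3(r(N_2)-2)$, and every basis has at least $r-r(N_1)=r(N_2)-2$ elements in $F$.

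Let $w$ attain $\Lambda(N)$. Stationarity gives $\tau(N/e;w)=\tau(N;w)$ whenever $w_e>0$. Hence $w_e$ is the probability that a $w$-weighted random basis contains $e$. Some $e\in F$ therefore has $w_e\ge1/3$, and
$$\Lambda(N)\le\exp(1-w_e)\Lambda(N/e)\le\exp(2/3)\Lambda(N/e)<2\Lambda(N/e).$$
Induction finishes both cases. ∎

We now return to the bilevel problem.

**Theorem 3.3** *For all $M\ge2$ and $l\ge1$, we have $R(2,l)\le\beta^l$ and $R(M,l)\le(2M)^{l/2}$. Under (U), the same bounds hold for $\Delta(G)$ in Lemma 2.1.*

*Proof* Take a nonsingular square submatrix of $G$. If it has a private column of follower $i$, pivot on a nonzero entry of that column, and delete the pivot row and column. Only the rows of follower $i$ change. Their block remains TU, and the absolute determinant is unchanged.

Repeating this leaves a matrix $D$ of order $k\le l$. It consists of at most $M$ TU blocks $D_i$, each with $r_i\ge1$ independent rows, where $\sum_ir_i=k$. Let $N_i$ be the matroid represented by $D_i$. Fischer's inequality gives
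$$(\det D)^2\le\prod_i\det(D_iD_i^\top)=\prod_i\tau(N_i).$$
Each factor is at most $\beta^k$, by Theorem 3.1 or trivially if $k\le2$. This proves the bound for $M=2$. In general, Theorem 3.2 and concavity of the logarithm bound the product by $\prod_i(2k/r_i)^{r_i}\le(2M)^k$. Now apply Lemma 2.1. ∎

## 4 Lower bounds on the penalty threshold

A large determinant does not by itself force a large threshold. For example, independent copies of a system multiply its determinant without making it worse conditioned. The next lemma concentrates the whole growth of the minors of $U^k$ in a single ratio.

The *weight* of a homogeneous integer system is the sum of the absolute values of its coefficients. The essential point below is that the weight added per step does not depend on the entries of $U$.

**Lemma 4.1** *For every $U\in\mathbb Z^{r\times r}$ there is a constant $C(U)$ with the following property. For each $k\ge1$, the equations $\xi'_t=U\xi_t$, $t=1,\dots,k$, can be supplemented by auxiliary variables and by homogeneous integer equations of weight at most $3rk+C(U)$, so that the solutions form a line of ratio at least $\Delta(U^k)$.*

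*Proof* Let $K=[-1,1]^r+U^k[-1,1]^r$. Up to sign, each minor of $U^k$ is a maximal minor of $[I\ \,U^k]$. Thus $K$ contains a parallelepiped of volume $2^r\Delta(U^k)$.

Let $\lambda_1\le\dots\le\lambda_r\le1$ be the successive minima of $K$, attained by independent integer vectors $w_j\in\lambda_jK$. Minkowski's second theorem [22] states that $\lambda_1\cdots\lambda_r\operatorname{vol}K\le2^r$. The integers $h_j=\lceil1/\lambda_j\rceil$ therefore satisfy
$$h_1\cdots h_r\ge\Delta(U^k),\qquad h_jw_j\in2K.$$
Define the $r\times(r+1)$ integer matrix
$$Q_k=\big[\,w_1,\ \ w_2-h_1w_1,\ \ \dots,\ \ w_r-h_{r-1}w_{r-1},\ \ -h_rw_r\,\big].$$
For $\eta=(\eta_0,\dots,\eta_r)$ we have $Q_k\eta=\sum_j(\eta_{j-1}-h_j\eta_j)w_j$. So the kernel of $Q_k$ is a line on which $\eta_0/\eta_r=h_1\cdots h_r$.

The columns of $Q_k$ lie in $3K$. Hence $Q_k=F+U^kF'$ for real matrices $F,F'$ with entries in $[-3,3]$. For $0\le t<k$, let $Q_t$ be $U^tF'$ rounded to the nearest integer matrix. The entries of $Q_t-U^tF'$ lie in $[-3,3]$ for all $t\le k$. Consequently the integer matrices
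$$E_0=Q_0,\qquad E_t=Q_t-UQ_{t-1}\quad(1\le t\le k)$$
have entries bounded by $C_0=3+3\|U\|_\infty$, where $\|U\|_\infty$ is the largest absolute row sum.

Introduce the variables $\eta$. For every integer vector $a$ with $\|a\|_\infty\le C_0$, introduce a variable $\zeta_a$ and the equation $\zeta_a=a^\top\eta$. The weight of these equations depends only on $U$. Add
$$\xi_1=E_0\eta,\qquad \xi_{t+1}=\xi_t'+E_t\eta\quad(1\le t<k),\qquad 0=\xi_k'+E_k\eta,$$
writing each coordinate of $E_t\eta$ as a single variable $\zeta_a$. These equations have weight $3rk+r$.

Together with $\xi_t'=U\xi_t$, they give $\xi_t=Q_{t-1}\eta$. Thus $\eta$ determines all variables, and the only remaining condition is $Q_k\eta=0$. ∎

For two followers, $U$ will be a power of the transfer matrix of an electrical network. Take a 4-regular graph on a set $V$ of $n$ vertices with girth at least $g\ge3$; such graphs exist for every $g$ [23]. By Petersen's theorem, it is the union of two edge-disjoint 2-factors. Orient the first to obtain a permutation $\phi$ of $V$, and put $(Pp)(v)=p(\phi v)$. Let $A$ be the adjacency matrix of the second.

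Form a graph on $V\times\mathbb Z$ by placing the second 2-factor in every layer and joining $(v,j)$ to $(\phi v,j+1)$. It covers the original graph, so it is 4-regular and has girth at least $g$. A potential $(p_j)_{j\in\mathbb Z}$ is harmonic on layer $j$ when
$$(4I-A)p_j-Pp_{j+1}-P^\top p_{j-1}=0.\tag{4}$$
This says that $(p_j,p_{j+1})=\Theta(p_{j-1},p_j)$ for an integer matrix $\Theta$ of order $2n$.

**Lemma 4.2** *Let $\varepsilon_g=\sum_{t\ge g}t^{-3/2}$. Then $\Delta(\Theta^k)\ge\big(\beta^2\exp(-\varepsilon_g)\big)^{nk}$ for every $k\ge1$.*

*Proof* Let $A_k$ be the adjacency matrix of layers $1,\dots,k$, and let $L=4I-A_k$. The change of variables
$$(p_1,\dots,p_k)\mapsto\big(p_1,(Lp)_1,\dots,(Lp)_{k-1}\big)$$
is block triangular with determinant $\pm1$. When the last $k-1$ new blocks vanish, $(Lp)_k=Pp_{k+1}$, where $p_{k+1}$ is obtained from (4) with $p_0=0$. So $\det L$ is, up to sign, the determinant of the block of $\Theta^k$ that maps $p_1$ to $p_{k+1}$.

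A diagonal entry of $(A_k/4)^t$ is at most the corresponding $t$-step return probability of simple random walk on the infinite graph. For $t<g$, this probability equals the return probability $q_t$ on the 4-regular tree. For every $t\ge1$, it is at most the probability of returning to the starting layer, which is $\binom{2t}t4^{-t}\le t^{-1/2}$. In particular, $A_k/4$ has spectral radius less than one, and
$$\frac{\ln\det L}{nk}=\ln4-\sum_{t\ge1}\frac{\operatorname{tr}(A_k/4)^t}{t\,nk}\ge\ln4-\sum_{t\ge1}\frac{q_t}t-\varepsilon_g .$$
Finally, $\ln4-\sum_tq_t/t=\ln(27/8)$, the tree entropy of the 4-regular tree [9, 10]. ∎

We use the fact that a $\{0,\pm1\}$-matrix is TU if each column has at most one $+1$ and at most one $-1$. Call such a matrix a *flow matrix*. Note also that a system can be padded with shared variables fixed at zero, or with followers who have no equations, without changing its ratio.

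**Theorem 4.1** *As $l\to\infty$, there are $(2,l)$-systems whose solutions form a line of ratio at least $\beta^{l-o(l)}$. Consequently*
$$\lim_{l\to\infty}R(2,l)^{1/l}=\sqrt{27/8}.$$

*Proof* Fix $g$ and $m\ge2$, and apply Lemma 4.1 to $U=\Theta^m$, with $r=2n$. Realize each relation $\xi'_t=U\xi_t$ by its own variables $p_0,\dots,p_{m+1}$ and equations (4) for $j=1,\dots,m$. Here $\xi_t=(p_0,p_1)$ and $\xi_t'=(p_m,p_{m+1})$.

Write the whole system as $Wy=0$. Each $\xi_t$ determines its own copy of the layers. By Lemma 4.2, the solutions form a line of ratio at least $(\beta^2\exp(-\varepsilon_g))^{nmk}$.

The matrix of one copy of (4) is a sum of terms $ab^\top$, one for each of the $2nm+n$ edges meeting layers $1,\dots,m$. Here $b$ is the signed incidence vector of the edge, and $a$ is its restriction to these layers. Each unit of weight in the supplementary equations contributes one more such term, with $a$ and $b$ signed unit vectors. Hence $W=FD$, where $F$ and $D^\top$ are flow matrices whose common number of columns is at most
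$$k(2nm+n)+6nk+C(U)=nk(2m+7)+C(U).$$

Give the first follower the equations $Fz=0$. Give the second the private variables $y$ and the equations $z-Dy=0$. Both matrices are TU, and the solutions are the pairs $(y,Dy)$ with $Wy=0$.

Let $k\to\infty$, padding for the intermediate values of $l$. The resulting ratios $\Gamma_l$ satisfy
$$\liminf_{l\to\infty}\Gamma_l^{1/l}\ge\big(\beta^2\exp(-\varepsilon_g)\big)^{m/(2m+7)}.$$
The right side tends to $\beta$ as $m,g\to\infty$. Lemma 2.2 and Theorem 3.3 give the limit. ∎

For many followers, we replace the electrical network by the lines of a finite affine plane.

**Theorem 4.2** *For every prime $q$ with $5\le q\le2M-5$,*
$$(\sqrt q-2)^{1-1/q}\le\liminf_{l\to\infty}R(M,l)^{1/l}\le\limsup_{l\to\infty}R(M,l)^{1/l}\le\sqrt{2M}.$$
*In particular, both middle quantities are $(1-o(1))\sqrt{2M}$ as $M\to\infty$.*

*Proof* Partition $\mathbb F_q$ into $(q+1)/2$ classes of size at most two, and let $I(a)$ be the class of $a$. Define an integer matrix $\Phi$ of order $q^2$ by
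$$(\Phi p)(a,b)=\sum_{t\notin I(a)}p(t,at+b),\qquad a,b\in\mathbb F_q .$$
For each nontrivial additive character $\chi$, the functions $p(t,u)=\psi(t)\chi(u)$ form an invariant subspace. On it, $\Phi$ acts as the matrix $(\chi(at))_{a,t}$ minus a block diagonal matrix of norm at most $2$. The former is $\sqrt q$ times a unitary matrix. So $\Phi$ has $q(q-1)$ eigenvalues of modulus at least $\sqrt q-2$.

The product of their $j$th powers is an eigenvalue of a compound matrix of $\Phi^j$. That matrix has order at most $2^{q^2}$, and its entries are minors of $\Phi^j$. Therefore
$$\Delta(\Phi^j)\ge2^{-q^2}(\sqrt q-2)^{q(q-1)j}.\tag{5}$$

Apply Lemma 4.1 to $U=\Phi^m$. Realize each of the $k$ relations by its own shared variables $p_0,\dots,p_m$ and the equations $p_j=\Phi p_{j-1}$. For each class $I$, one follower receives all equations defining $p_j(a,b)$ with $a\in I$.

In this follower's equations, a variable $p_j(t,u)$ with $t\in I$ occurs at most once. A variable with $t\notin I$ occurs at most once for each $a\in I$, always with the same sign. Negating the equations of one $a\in I$ therefore gives a flow matrix.

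Two further followers handle the supplementary equations. For each unit of their weight, introduce a shared copy of the variable concerned. One follower imposes these equations on the copies, so that each copy occurs once. The other equates each variable and its copies along a path. Both have flow matrices.

We have used $(q+1)/2+2\le M$ followers and at most $kq^2(m+4)+C(U)$ shared variables. The ratio is at least $\Delta(\Phi^{mk})$. Apply (5) and Lemma 2.2, let $k\to\infty$, and then let $m\to\infty$. This proves the first inequality, and Theorem 3.3 gives the last. The prime number theorem allows $q=(2-o(1))M$. ∎

## 5 An application

The algorithm of [5] starts from some $\rho>0$. It solves the penalized problem for $x$ and computes a maximizer defining $f_\rho(x)$. It stops if the gap is zero, and otherwise multiplies $\rho$ by a factor $\gamma>1$.

**Corollary 5.1** *Fix the initial parameter and $\gamma$. Over two-follower instances with $l$ shared variables that satisfy (A) and (U), the largest number of iterations is $(l+o(l))\log_\gamma\beta$. On some of these instances, the penalized problem selects the leader's worst decision for every $\rho<\beta^{l-o(l)}$.*

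*Proof* If $\rho>\beta^l$, then Lemma 2.1 and Theorem 3.3 force every maximizer to have zero gap, so the algorithm stops. For the other claims, apply both parts of Lemma 2.2 to the systems of Theorem 4.1. ∎

Thus the lower bound also holds when exactness means only that the leader's optimal decisions are recovered, as in [5, Theorem 3.2]. With the value $\gamma=10$ used in [5], the worst case requires asymptotically about $0.264\,l$ bilinear programs.

## 6 Conclusions

Under (A) and (U), independent followers have threshold at most $1$. For two followers, the worst-case threshold grows asymptotically by the factor $\sqrt{27/8}$ per shared variable. One follower with flow constraints and one with potential constraints already attain this rate. For $M$ followers, the factor is asymptotic to $\sqrt{2M}$. We have not determined the exact factor for any fixed $M\ge3$, or the order of the $o(l)$ term for two followers.
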